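\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tU}{\widetilde{\mathcal{U}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DT}{\mathbf{D}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Clos}{Clos}
\DeclareMathOperator{\fdim}{fdim}

\title{Sharp Bounds on the Local Dimension\\ of Deep ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a sample, the parameter space of a ReLU network splits, outside a null set, into finitely many open sets on which the activation pattern and the local dimension are constant. This theorem of Bona-Pellissier, Malgouyres and Bachoc does not say how large the local dimension is. They compare it with the number of linear regions perceived by the sample only for networks with one input, one hidden layer and one output.

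We make the theorem quantitative for every architecture and every sample. Let $d$ be the input dimension and $L$ the depth. If the examples exhibit $M$ activation patterns in which no layer is entirely inactive, the local dimension $r$ satisfies
\[
r\ \ge\ \frac1{500}\ \min_{1\le k\le d,\ 1\le p\le \lfloor L/2\rfloor}\ p\,k^2\,M^{1/(pk)},
\]
whatever the widths. For all $d$, $L$ and $M$, this is optimal up to an absolute constant. In particular, the sample perceives at most $(500r)^{d\lfloor L/2\rfloor}$ such patterns, and the exponent cannot be lowered.

Finally, we show that with two hidden layers, finding the exact local dimension from the activation pattern is already as hard as symbolic determinant identity testing.
\end{abstract}

\section{Introduction}

Section~\ref{sec:meaning} states the question and Section~\ref{sec:overview} previews the answer. The results are listed in Section~\ref{sec:contrib} and compared with the literature in Section~\ref{sec:related}.

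\subsection{On the Meaning of the Local Dimension}\label{sec:meaning}

Let $f_\theta(X)$ be the predictions of a ReLU network with parameter $\theta$ on a sample $X$. The rank of the differential $\DT f_\theta(X)$ of $\theta\mapsto f_\theta(X)$ is called the \emph{local dimension}. It counts the degrees of freedom of the network on the sample, and it can be far below the number $W$ of parameters. \citet{BMB} propose it as the regularity criterion induced by the geometry of ReLU networks. Their main theorem, recalled below as Theorem~\ref{thm:source}, shows that it is almost everywhere a function of the activation pattern.

To interpret this criterion, one needs to know that function, at least approximately. For widths $(1,N_1,1)$, Theorem~7 of \citet{BMB} shows that the local dimension is within a factor $2$ of the number of activation patterns perceived by $X$. A small local dimension then means few linear pieces. That article gives no counterpart for deeper networks or for several inputs, and it proposes computing the local dimension from the pattern as a direction for future work.

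\subsection{Local Dimension and Perceived Regions}\label{sec:overview}

Write $d$ for the input dimension, $L$ for the depth and $m=\lfloor L/2\rfloor$. Let $r$ be the local dimension and $M$ the number of patterns perceived by $X$, leaving out those that switch off a whole layer. For fixed $d$ and $L$ and for large $M$, we find that $r$ lies between constant multiples of
\[
m\,d^2\,M^{1/(md)}\qquad\text{and}\qquad d\,M
\]
for a scalar output, and that both ends are reached. Thus $r$ is necessarily proportional to $M$ exactly when $d=1$ and $L\le3$.

\paragraph{Analogy with the number of parameters.}
A network with hidden widths $N_\ell$ has at most $\prod_\ell\sum_{i\le d}\binom{N_\ell}{i}$ activation regions \citep{Raghu,Serra}. Since $N_\ell N_{\ell+1}\le W$, this is $O(W^{md})$. Our theorem says that $W$ can be replaced by the local dimension on the sample, however wide the network is and however degenerate the sample is. Bounding the contribution of each layer separately by $r$ would only give the exponent $(L-1)d$.

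\subsection{Main Contributions and Organization of the Paper}\label{sec:contrib}

\begin{itemize}
\item Theorem~\ref{thm:main} (Section~\ref{sec:rank}) strengthens Theorem~\ref{thm:source}. It bounds the local dimension on every region from both sides, for every architecture. Theorem~\ref{thm:sharp} shows that the bounds are optimal up to absolute constants, jointly in $d$, $L$ and $M$ (for a scalar output, and apart from an additive term $L-1$ in the upper bound).
\item Section~\ref{sec:regul} describes the effect of the regularization at any depth (Corollary~\ref{cor:regul}). It also bounds the number of linear regions by the functional dimension (Corollary~\ref{cor:fdim}). For one or two hidden layers, Proposition~\ref{prop:two} estimates the local dimension by the rank of an explicit $0/1$ matrix.
\item Theorem~\ref{thm:hard} (Section~\ref{sec:compute}) explains why we look for bounds. With two hidden layers, the local dimension can encode the rank of any symbolic matrix, and the null set of Theorem~\ref{thm:source} can encode any rational algebraic hypersurface.
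\end{itemize}
The proofs are collected in the appendices.

\subsection{Related Works}\label{sec:related}

The rank of $\DT f_\theta(X)$ was introduced by \citet{BMB22} and by \citet{GLMW}. The latter call its supremum over samples the functional dimension. The largest functional dimension of an architecture is studied by \citet{GLR} and \citet{GM}, and an upper bound in terms of active paths is given by \citet{GL}. These works do not bound the rank from below for a prescribed sample and pattern.

\citet{KMTM} write the Jacobian of a shallow scalar network in terms of the pattern. They prove that most patterns of sufficiently wide networks, shallow or deep, have full rank. \citet{AM} freeze the pattern, let the weights range over the whole space and study the resulting varieties. We use the same device. For networks without biases, \citet{FFW} bound the functional dimension from above by the dimension of such a variety at every depth, and compute it exactly for nondegenerate shallow networks. The result closest to ours is Theorem~7 of \citet{BMB}. We know of no earlier bound on the number of perceived regions in terms of the local dimension for deep networks.

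Our combinatorial tool is order shattering, due to \citet{ARS}. Counting the cells of an arrangement through products of half-space indicators goes back to \citet{VG}. The extremal networks of Theorem~\ref{thm:sharp} use the folding construction of \citet{MPCB}; see also \citet{Telgarsky}. The new step is Proposition~\ref{prop:key}, which turns order-shattered sets of neurons into independent directions of the Jacobian, additively over the layers.

\section{ReLU Networks and Notations}

We keep the setting of \citet{BMB}.

\subsection{Architecture and Prediction}

The neurons form layers $V_0,\dots,V_L$ of widths $N_0,\dots,N_L$, with $L\ge2$. Consecutive layers are fully connected. Throughout,
\[
d=N_0,\qquad m=\lfloor L/2\rfloor .
\]
The parameter $\theta\in\R^W$ consists of the weights $w_{u\to v}$ and the biases $b_v$. For $x\in\R^d$, put $h_u=x_u$ for $u\in V_0$, and
\[
z_v=\sum_{u\in V_{\ell-1}}w_{u\to v}h_u+b_v\quad(v\in V_\ell,\ 1\le\ell\le L),\qquad
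h_v=\max(z_v,0)\quad(v\text{ hidden}).
\]
Let $y_\theta(x)=(z_v)_{v\in V_L}$ and $f_\theta=\sigma_L\circ y_\theta$. The map $\sigma_L:\R^{N_L}\to\R^{N_L}$ is real analytic and not constant, for instance the identity or, when $N_L\ge2$, the softmax. For a sample $X=(x^{(1)},\dots,x^{(n)})$, the matrix $f_\theta(X)$ has columns $f_\theta(x^{(i)})$.

\subsection{Activation Patterns}

For a hidden neuron $v$, let $a_v(x,\theta)$ be $1$ if $z_v\ge0$ and $0$ otherwise. The vector $a(x,\theta)$ of these bits is the pattern of $x$, and $a(X,\theta)$ is the matrix of the patterns of the examples. For fixed $\theta$, the inputs with a given pattern form a convex set on which $y_\theta$ is affine.

A pattern is \emph{live} if it has an active neuron in each hidden layer. If the pattern of an example is not live, no signal passes from that example to the output.

Let $\Delta^X_1,\dots,\Delta^X_{p_X}$ be the values of $\theta\mapsto a(X,\theta)$ whose level sets have nonempty interior, and let $\tU_j^X$ be these interiors. On $\tU_j^X$, no hidden pre-activation vanishes at an example, since lowering its bias would then change the pattern. Set
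\begin{gather*}
r_j^X=\max_{\theta\in\tU_j^X}\rk\DT f_\theta(X),\qquad
\cU_j^X=\{\theta\in\tU_j^X\mid \rk\DT f_\theta(X)=r_j^X\},\\
M_j^X=\text{the number of distinct live columns of }\Delta_j^X .
\end{gather*}

\subsection{Further Notation}

Products of vectors are taken entrywise, and $\one$ is the all-ones vector. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial. We often use the fact that a lower bound on the rank of a polynomial matrix is generic as soon as it holds at one point.

\section{Rank Properties}\label{sec:rank}

We first recall the statement to be improved.

\begin{thm}[\citealp{BMB}, Theorem 1]\label{thm:source}
For every architecture and every sample $X$, the map $\theta\mapsto f_\theta(X)$ is analytic on each $\tU_j^X$. The sets $\cU_j^X$ are nonempty, open and disjoint, and the complement of their union has Lebesgue measure zero. On $\cU_j^X$, the pattern equals $\Delta_j^X$ and the local dimension equals $r_j^X$.
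\end{thm}

In particular $\cU_j^X$ is dense in $\tU_j^X$. For an integer $M\ge0$, define
\begin{equation}\label{eq:Phi}
\Phi_{d,m}(M)=\min\big\{\,p\,k^2\,M^{1/(pk)}\ \big|\ k\in\{1,\dots,d\},\ p\in\{1,\dots,m\}\big\}.
\end{equation}

\begin{thm}\label{thm:main}
For every architecture and every sample $X$, the following hold in addition to the conclusions of Theorem~\ref{thm:source}.
\begin{enumerate}
\item Every $\theta\in\R^W$ satisfies $a(X,\theta)=\Delta_j^X$ for some $j\le p_X$, and $\theta\in\Clos(\cU_j^X)$ for this $j$.
\item For every $j$,
\begin{equation}\label{eq:main}
\frac1{500}\,\Phi_{d,m}(M_j^X)\ \le\ r_j^X\ \le\ N_L\big((d+1)M_j^X+L-1\big).
\end{equation}
\item For every $j$,
\[
M_j^X\le\min\Big\{(500\,r_j^X)^{md},\ \exp\big(12\sqrt{L\,r_j^X}\big)\Big\}.
\]
If $6r_j^X\ge md^2$, then also $M_j^X\le\big(121\,r_j^X/(md^2)\big)^{md}$.
\end{enumerate}
\end{thm}

The proof occupies Appendices~\ref{app:easy} to~\ref{app:count}. Its substance is the lower bound in \eqref{eq:main}. By Item~1, the bound is informative at every parameter, including those where the network is not differentiable. Indeed, if $X$ perceives $M$ live patterns at $\theta$, then every neighborhood of $\theta$ contains an open set on which the local dimension is at least $\Phi_{d,m}(M)/500$.

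\begin{thm}\label{thm:sharp}
Let $d\ge1$, $L\ge2$ and $M\ge1$. Among networks with input dimension $d$, depth $L$ and a scalar linear output, there are
\begin{enumerate}
\item widths, a sample $X$ and an index $j$ with $M_j^X=M$ and $r_j^X\le8\,\Phi_{d,m}(M)$;
\item widths, a sample $X$ and an index $j$ with $M_j^X=M$ and $r_j^X=(d+1)M$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sharp}. The smallest local dimension compatible with $M$ live patterns is therefore $\Phi_{d,m}(M)$, up to an absolute constant factor. An elementary computation, which the proofs do not use, shows that $\Phi_{d,m}(M)$ has three regimes, again up to absolute constants:
\[
\Phi_{d,m}(M)\ \asymp\
\begin{cases}
1+\log M&\text{if }0\le\log M\le m,\\
(\log M)^2/m&\text{if }m\le\log M\le md,\\
m\,d^2M^{1/(md)}&\text{if }\log M\ge md.
\end{cases}
\]

\begin{ex}
Take widths $(1,N,1,1)$, and a sample on which the first hidden layer takes $N$ distinct nonzero patterns. If the neuron of the second hidden layer is inactive at all examples, the local dimension is $1$. So the patterns that are not live must be left out of the count. If that neuron is active at all examples and its outgoing weight is $0$, then $M_j^X=N$ and $\rk\DT f_\theta(X)\le2$. So $r_j^X$ cannot be replaced in \eqref{eq:main} by the rank at a point of $\tU_j^X\setminus\cU_j^X$.
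\end{ex}

\section{Effect of the Regularization in the Deep Case}\label{sec:regul}

The results of this section are proved in Appendix~\ref{app:regul}.

\subsection{Networks of Small Local Dimension}

The regularized problems of \citet{BMB} constrain the quantity
\[
\dim^-(\theta,X)=\min\{r_j^X\mid\theta\in\Clos(\cU_j^X)\},
\]
which is defined for all $\theta$. We can now say what this constraint imposes.

\begin{coro}\label{cor:regul}
Let $\theta\in\R^W$ satisfy $\dim^-(\theta,X)\le r$. The examples can be divided into a remainder and at most
\[
\min\{(500r)^{md},\exp(12\sqrt{Lr})\}
\]
groups, in such a way that $y_\theta$ is affine on the convex hull of each group and takes at most $L-1$ values on the remainder.
\end{coro}

Neither the widths nor the sample size appear. A similar statement holds on the whole input space. Let $\fdim(\theta)$ be the supremum of $\rk\DT f_\theta(X)$ over the samples at which no hidden pre-activation vanishes.

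\begin{coro}\label{cor:fdim}
For almost every $\theta$, the number $R$ of live patterns taken on a set of inputs with nonempty interior satisfies $\Phi_{d,m}(R)\le500\fdim(\theta)$. Consequently $y_\theta$ has at most $(500\fdim(\theta))^{md}+L-1$ distinct affine pieces.
\end{coro}

\subsection{One or Two Hidden Layers}

For $L\le3$ we have a finer estimate. Regard $a_v$ as the row of $\Delta_j^X$ indexed by $v$. Let $\omega_j^X$ be the dimension of the span of $\one$, of the $a_v$ with $v\in V_{L-1}$ and, if $L=3$, of the $a_ua_v$ with $u\in V_1$ and $v\in V_2$. Let $\cA_j^X$ be the set of all columns of $\Delta_j^X$, live or not.

\begin{prop}\label{prop:two}
If $L\in\{2,3\}$, then $\omega_j^X\le r_j^X\le(d+1)N_L\,\omega_j^X$. If moreover $d=N_L=1$, then
\[
|\cA_j^X|\le r_j^X\le2|\cA_j^X|\quad(L=2),\qquad\quad
\tfrac12M_j^X\le r_j^X\le2M_j^X+2\quad(L=3).
\]
\end{prop}

For $L=2$, this doubles the lower bound $\frac12|\cA_j^X|$ in Theorem~7 of \citet{BMB}.\footnote{That theorem also asserts $\tU_j^X=\cU_j^X$. Its rank formula requires nonzero output weights: for widths $(1,1,1)$ and a zero output weight the rank is at most $2$, while $r_j^X$ can be $3$. We do not use this assertion.} By Theorem~\ref{thm:sharp}, proportionality fails as soon as $L\ge4$ or $d\ge2$.

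\section{On Computing the Local Dimension from the Pattern}\label{sec:compute}

For one hidden layer and a scalar linear output, $r_j^X$ is the rank of an explicit matrix built from $X$ and $\Delta_j^X$ \citep{KMTM}. With one more layer the situation changes.

\begin{thm}\label{thm:hard}
Let $B_1,\dots,B_p$ be rational $s\times s$ matrices and $B(t)=\sum_kt_kB_k$. For the widths $(ps+3,\,2,\,p+2,\,1)$ and a linear output, one can construct in polynomial time a rational sample $X$, a pattern $\Delta_j^X$ and an integer $r_0$ with the following property. There are a dense open set $\Omega\subseteq\tU_j^X$ and a surjective rational map $\tau:\Omega\to\R^p$ such that
\[
\rk\DT f_\theta(X)=r_0+\rk B(\tau(\theta))\qquad\text{for all }\theta\in\Omega .
\]
In particular $r_j^X=r_0+\max_t\rk B(t)$.
\end{thm}

The proof is in Appendix~\ref{app:hard}. Computing $\max_t\rk B(t)$ is the problem of \citet{Edmonds}. Random evaluation solves it, but a deterministic polynomial-time algorithm would imply new circuit lower bounds \citep{KI}. The same obstacle therefore faces any exact deterministic evaluation of $r_j^X$ from the sample and the pattern.

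The theorem also describes the null set of Theorem~\ref{thm:source}. By \citet{Valiant}, every nonzero rational polynomial $Q$ can be written as $\det(B_1+\sum_{k\ge2}t_kB_k)$ with rational matrices $B_k$. On $\Omega\cap\{\tau_1\ne0\}$, the set $\tU_j^X\setminus\cU_j^X$ is then the pre-image of $\{Q=0\}$ under the surjection $(\tau_k/\tau_1)_{k\ge2}$.

\section{Conclusion and Perspectives}

We have determined, up to absolute constants, how small the local dimension of a ReLU network can be when the sample perceives a given number of linear regions. The answer depends on the depth and the input dimension and holds for all widths. It shows that a small local dimension forces few perceived linear pieces in deep networks, at a polynomial rate with exponent $d\lfloor L/2\rfloor$.

We have not tried to close the gap between the constants $1/500$ and $8$. For $L\ge4$, we do not know a simple formula that approximates $r_j^X$ on each individual pattern, as Proposition~\ref{prop:two} does for $L\le3$. It would also be useful to know where trained networks lie between the two ends of \eqref{eq:main}.

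\appendix

\section{Proofs of Section~\ref{sec:rank}}

Until Appendix~\ref{app:sharp}, the sample $X$ is fixed. We write $r=r_j^X$ and $M=M_j^X$.

\subsection{Item 1 and the Upper Bound of Theorem~\ref{thm:main}}\label{app:easy}

Let $\theta\in\R^W$. Add a small positive number to the biases of layer $L-1$. This keeps the pattern and makes the pre-activations of that layer nonzero at all examples. Do the same for layers $L-2,\dots,1$, each time with a number small enough to preserve the strict signs already obtained. The result is arbitrarily close to $\theta$, has the same pattern, and has no vanishing hidden pre-activation. It therefore lies in some $\tU_j^X$. As $\cU_j^X$ is dense in $\tU_j^X$, Item~1 follows.

Now let $\theta$ vary in $\tU_j^X$. On the examples with a given live pattern, $y_\theta$ agrees with an affine map. Group the other examples according to the last hidden layer that is entirely inactive. There are at most $L-1$ such groups. On each of them $y_\theta$ is constant, because that layer outputs $0$. So $y_\theta(X)$ stays in a fixed linear space of dimension at most $N_L((d+1)M+L-1)$. Composing with $\sigma_L$ cannot increase the rank, which gives the upper bound.

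\subsection{Scalar Models with a Frozen Pattern}\label{app:models}

Fix a nonempty set $I\subseteq\{1,\dots,n\}$. Let $a_v\in\{0,1\}^I$ be the row of $\Delta_j^X$ indexed by $v$, restricted to $I$. Fix also $k\ge1$ and a linear map $\Pi:\R^d\to\R^{k-1}$, and put $\xi_i=\Pi x^{(i)}$. When $k=1$ there is no input.

For $0\le\ell\le L-1$, the \emph{model of depth $\ell$} is defined as follows. Its input features $h_u\in\R^I$ are the $k-1$ coordinates of $\xi$. For $v$ in layers $1,\dots,\ell$, we set
\[
h_v=a_v\Big(\sum_uw_{u\to v}h_u+b_v\one\Big),
\]
where $u$ runs over the previous layer. The output is $g_\ell=c_0\one+\sum_vc_vh_v$, where $v$ runs over layer $\ell$. The parameter $\vartheta$ consists of these weights and biases and of the readout $c$. It is unconstrained: it need not produce the pattern $\Delta_j^X$.

We use the following notation.
\begin{itemize}
\item $H_\ell(\vartheta)\subseteq\R^I$ is the span of $\one$ and the features of layer $\ell$.
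\item $T_\ell(\vartheta)\subseteq\R^I$ is the range of the differential of $g_\ell$ at $\vartheta$, and $\rho_\ell=\max_\vartheta\dim T_\ell(\vartheta)$. Note that $\rho_\ell\ge1$.
\item An \emph{$\ell$-class} is a maximal subset of $I$ on which all $a_v$ of layers $1,\dots,\ell$ are constant.
\item $\cP_\ell\subseteq\R^I$ is the space of vectors that are affine functions of $\xi$ on each $\ell$-class.
\end{itemize}
All features of layer $\ell$ and all values of $g_\ell$ lie in $\cP_\ell$. Hence $H_\ell(\vartheta)\subseteq\cP_\ell$ and $T_\ell(\vartheta)\subseteq\cP_\ell$.

\begin{lem}\label{lem:model}
For all $I$, $k$ and $\Pi$, we have $\rho_{L-1}\le r$.
\end{lem}

\begin{proof}
In the definition of $f_\theta(X)$, replace each ReLU by multiplication by the corresponding entry of $\Delta_j^X$. This gives an analytic map $\Psi$ on $\R^W$ that equals $f_\theta(X)$ on $\tU_j^X$. A minor of its Jacobian that vanishes on $\tU_j^X$ vanishes everywhere. So $\rk\DT\Psi\le r$ on all of $\R^W$.

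Choose $y_0,e\in\R^{N_L}$ with $\DT\sigma_L(y_0)e\ne0$, and let $\varepsilon>0$. To a parameter $\vartheta$ of depth $L-1$, associate $\theta$ as follows. Compose the first weight matrix with $\Pi$, keep the other hidden weights and biases, and take output weights $\varepsilon c_ve$ and output bias $y_0+\varepsilon c_0e$. For $i\in I$, column $i$ of $\Psi(\theta)$ is then $\sigma_L(y_0+\varepsilon g_{L-1}(\vartheta)_i\,e)$. Given $\vartheta$, for small $\varepsilon$ the curve $t\mapsto\sigma_L(y_0+\varepsilon te)$ has nonzero derivative at every entry of $g_{L-1}(\vartheta)$. The chain rule gives $\dim T_{L-1}(\vartheta)\le r$.
\end{proof}

The next lemma compares consecutive depths. For $\lambda\in\R^{V_\ell}$, put $s_\lambda=\sum_{v\in V_\ell}\lambda_va_v$. If the examples in $I$ are live and $\lambda$ has positive entries, then $s_\lambda$ has positive entries.

\begin{lem}\label{lem:peel}
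Let $1\le\ell\le L-1$, let $\vartheta$ be a parameter of depth $\ell-1$, and let $\lambda\in(0,\infty)^{V_\ell}$. There is a parameter $\vartheta^\lambda$ of depth $\ell$ for which $h_v=a_v\,g_{\ell-1}(\vartheta)$ for all $v\in V_\ell$, and
\[
T_\ell(\vartheta^\lambda)\ \supseteq\ s_\lambda T_{\ell-1}(\vartheta)+\sum_{v\in V_\ell}a_vH_{\ell-1}(\vartheta).
\]
In particular, $\rho_\ell\ge\rho_{\ell-1}$ when the examples in $I$ are live.
\end{lem}

\begin{proof}
Keep the layers below $\ell$. Give every $v\in V_\ell$ the readout of $\vartheta$ as its incoming weights and bias, and take $c_v=\lambda_v$ and $c_0=0$. Then $g_\ell(\vartheta^\lambda)=s_\lambda g_{\ell-1}(\vartheta)$ identically in $\vartheta$. Differentiating in $\vartheta$ gives the first summand. The derivatives with respect to the incoming weights and the bias of a single neuron $v$ span $\lambda_va_vH_{\ell-1}(\vartheta)$.
\end{proof}

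\subsection{Order Shattering}\label{app:order}

From now on, the examples in $I$ have pairwise distinct patterns. Order the hidden neurons totally, with earlier layers first. A \emph{$v$-cell} is a maximal subset $C\subseteq I$ on which $a_u$ is constant for all $u<v$. Its \emph{halves} are $C^0=\{i\in C\mid a_v(i)=0\}$ and $C^1=C\setminus C^0$. If $v\in V_\ell$, each $v$-cell lies in one $(\ell-1)$-class.

Following \citet{ARS}, we define recursively when a set $J\subseteq I$ \emph{order-shatters} a set $F$ of hidden neurons. For $F=\emptyset$, this means $J\neq\emptyset$. If $\min F=v$, it means that there is a $v$-cell $C$ such that both $J\cap C^0$ and $J\cap C^1$ order-shatter $F\setminus\{v\}$. We call $C$ a \emph{witness} of $F$. The property is preserved when $J$ is enlarged. By induction, it implies that all $2^{|F|}$ patterns on $F$ occur in $J$.

Let $\cK$ be the family of sets order-shattered by $I$, and put $a_F=\prod_{v\in F}a_v$. The first two parts of the next lemma are standard facts on order shattering. We prove them in the form we need.

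\begin{lem}\label{lem:order}
\begin{enumerate}
\item The family $\cK$ is closed under taking subsets, and $|\cK|=|I|$.
\item The vectors $a_F$, $F\in\cK$, are linearly independent. Moreover, given nonempty members of $\cK$ and a witness of each, the corresponding vectors $a_F$ remain independent when restricted to the union of these witnesses.
\item If $J$ order-shatters $F$ and $\theta\in\tU_j^X$, the points $(z_v(x^{(i)}))_{v\in F}$, $i\in J$, affinely span $\R^F$. Consequently $|F\cap V_\ell|\le d$ for all $F\in\cK$ and all $\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
1. We show by induction on $|F|$ that if $J$ order-shatters $F$, it order-shatters every $F'\subseteq F$. Let $v=\min F$, with witness $C$. Both $J\cap C^0$ and $J\cap C^1$ order-shatter $F'\setminus\{v\}$. This gives the claim whether or not $v\in F'$.

For a $v$-cell $C$, we count the sets $F\subseteq\{u\mid u\ge v\}$ that it order-shatters. A cell of a later neuron that meets $C$ lies in one half of $C$. So a set $F\not\ni v$ is order-shattered by $C$ if and only if it is order-shattered by at least one half. The set $F\cup\{v\}$ is order-shattered by $C$ if and only if $F$ is order-shattered by both halves. The count for $C$ is thus the sum of the counts for its halves. After the last neuron the cells are single examples, with count $1$. Hence $|\cK|=|I|$.

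2. Write $F'\prec F$ if the largest element of the symmetric difference of $F$ and $F'$ lies in $F$. This is a total order. When $J$ order-shatters $F$, we construct a linear form $\Lambda_{J,F}$, depending only on the coordinates in $J$, such that
\[
\Lambda_{J,F}(a_F)=1,\qquad \Lambda_{J,F}(a_{F'})=0\quad\text{for all }F'\prec F .
\]
For $F=\emptyset$, take evaluation at a point of $J$. Otherwise let $v=\min F$, let $C$ be a witness, and put
\[
\Lambda_{J,F}=\Lambda_{J\cap C^1,\,F\setminus\{v\}}-\Lambda_{J\cap C^0,\,F\setminus\{v\}} .
\]
Its value on $a_F$ is $1-0$. Let $F'\prec F$, and let $u\in F$ be the largest element of the symmetric difference. If $u>v$, then $F'\prec F\setminus\{v\}$ and both terms vanish on $a_{F'}$. If $u=v$, then on $C$ the vector $a_{F'}$ is a constant multiple of $a_{F\setminus\{v\}}$, and the two terms cancel.

This form only involves coordinates in $C$. Given a linear relation among the $a_F$, apply the form of the $\prec$-largest set with a nonzero coefficient. This yields a contradiction and proves both claims.

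3. The pre-activations are nonzero, so the points meet all open orthants of $\R^F$. Suppose they satisfy $\gamma_0+\sum_v\gamma_vz_v=0$, where we may assume $\gamma_0\ge0$. Evaluating at a point with $\gamma_vz_v\ge0$ for all $v$ gives $\gamma=0$.

Finally, let $F\in\cK$ with $F\cap V_\ell\ne\emptyset$. The set $F\cap V_\ell$ belongs to $\cK$ and is order-shattered by its witness. On that witness, the $z_v$ with $v\in V_\ell$ are affine functions of $x\in\R^d$. Hence $|F\cap V_\ell|\le d$.
\end{proof}

\subsection{Two Rank Inequalities}\label{app:key}

Assume $M\ge1$, and let $I$ contain exactly one example of each live pattern. Thus $|\cK|=M$. For $v\in V_\ell$, let $\kappa(v)$ be the largest size of a set $F\in\cK$ with $F\subseteq V_\ell$ and $\min F=v$, or $0$ if there is none. Define
\[
S_k=\{v\mid\kappa(v)\ge k\},\qquad
\Gamma_\ell=\{\{u,v\}\in\cK\mid u\in V_{\ell-1},\ v\in V_\ell\},\qquad
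\Gamma=\bigcup_{\substack{2\le\ell\le L-1\\ \ell\text{ even}}}\Gamma_\ell .
\]
These objects depend on the pattern only.

\begin{prop}\label{prop:key}
We have $k\,|S_k|\le2r$ for all $k\in\{1,\dots,d\}$, and $|\Gamma|\le2r$.
\end{prop}

The proof adds up the gains given by Lemma~\ref{lem:peel}. The difficulty is that the multiplier $s_\lambda$ depends on the new layer, so $s_\lambda T_{\ell-1}$ may already contain the new directions. We deal with this by comparing two multipliers.

\begin{lem}\label{lem:two}
\begin{enumerate}
\item Let $T\subseteq\cP$ and $Z$ be subspaces of $\R^I$, and let $s,s'\in\R^I$ have no zero entry. If $Z\cap s\cP\cap s'\cP=\{0\}$, then one of $sT+Z$ and $s'T+Z$ has dimension at least $\dim T+\frac12\dim Z$.
\item Let $v\in V_\ell$, and let $C$ be a $v$-cell such that $\xi$ affinely spans $\R^{k-1}$ on each half of $C$ (for $k=1$, both halves are nonempty). For generic $(\lambda,\lambda')$, every element of $s_\lambda\cP_{\ell-1}\cap s_{\lambda'}\cP_{\ell-1}$ vanishes on $C$.
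\end{enumerate}
\end{lem}

\begin{proof}
1. The subspaces $Z\cap sT$ and $Z\cap s'T$ of $Z$ meet only at $0$. One of them has dimension at most $\frac12\dim Z$.

2. It suffices that, for affine functions $\varphi,\varphi'$ on $\R^{k-1}$, the relation $s_\lambda\varphi(\xi)=s_{\lambda'}\varphi'(\xi)$ on $C$ force $\varphi=\varphi'=0$. This is a rank condition, so one pair $(\lambda,\lambda')$ is enough. Take $\lambda=\one$, and $\lambda'$ the indicator of $v$. Then $s_\lambda>0$ and $s_{\lambda'}=a_v$. The relation on $C^0$ gives $\varphi=0$, and the relation on $C^1$ then gives $\varphi'=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{First inequality.} Fix $k$ and $\theta^*\in\tU_j^X$. For each $v\in S_k$, choose a set $F_v\in\cK$ of size $k$, contained in the layer of $v$, with $\min F_v=v$. Let $C_v$ be a witness of $F_v$. Each half of $C_v$ order-shatters $F_v\setminus\{v\}$. By Lemma~\ref{lem:order}(3),
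\begin{equation}\label{eq:span}
(z_u)_{u\in F_v\setminus\{v\}},\text{ computed at }\theta^*,\text{ affinely spans }\R^{k-1}\text{ on each half of }C_v.
\end{equation}
These pre-activations are affine in $x$ on $C_v$. So the inputs in each half span an affine space of dimension at least $k-1$. We choose $\Pi$ generic. Then $\xi$ affinely spans $\R^{k-1}$ on each half of each $C_v$.

Fix $\ell\in\{1,\dots,L-1\}$ and put $S=S_k\cap V_\ell$. We claim that, for generic $\vartheta$ and every $v\in S$, the restriction of $H_{\ell-1}(\vartheta)$ to $C_v$ is the whole $k$-dimensional space of affine functions of $\xi$. This is clear for $\ell=1$. For $\ell\ge2$, the vector of features of layer $\ell-1$ equals $QW^1\xi$ plus a constant on $C_v$, where
\[
Q=D_{\ell-1}W^{\ell-1}\cdots D_2W^2D_1 .
\]
Here the $W^i$ are the weight matrices, and the $D_i$ are the diagonal activation matrices of the $(\ell-1)$-class containing $C_v$. At $\theta^*$, the linear part of the map in \eqref{eq:span} factors through $Q$, so $\rk Q\ge k-1$ there. Hence $QW^1$ is injective on $\R^{k-1}$ for some $\vartheta$, and therefore for generic $\vartheta$. The claim follows.

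Fix such a $\vartheta$ that also satisfies $\dim T_{\ell-1}(\vartheta)=\rho_{\ell-1}$. For $v\in S$, choose a $k$-dimensional subspace $E_v\subseteq H_{\ell-1}(\vartheta)$ on which restriction to $C_v$ is injective. Put $Z=\sum_{v\in S}a_vE_v$.

Suppose that $\sum_{v\in S}a_v\eta_v$, with $\eta_v\in E_v$, vanishes on all the cells $C_v$, $v\in S$. Suppose also that some $\eta_v$ is nonzero, and take the last such $v$. The $a_u$ with $u<v$ are constant on $C_v$. So $\sum_{u<v}a_u\eta_u=\varphi(\xi)$ on $C_v$, for some affine function $\varphi$. Vanishing on $C_v^0$ gives $\varphi=0$. Vanishing on $C_v^1$ then shows that $\eta_v$ is zero on $C_v^1$, hence on $C_v$. Thus $\eta_v=0$, a contradiction.

It follows that $\dim Z=k|S|$, and that no nonzero element of $Z$ vanishes on all the $C_v$. By Lemma~\ref{lem:two}(2), we can choose $\lambda,\lambda'$ with positive entries such that $Z\cap s_\lambda\cP_{\ell-1}\cap s_{\lambda'}\cP_{\ell-1}=\{0\}$. Lemmas~\ref{lem:peel} and~\ref{lem:two}(1) now give
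\[
\rho_\ell\ \ge\ \rho_{\ell-1}+\tfrac12\,k\,|S_k\cap V_\ell| .
\]
Summing over $\ell$ and using Lemma~\ref{lem:model}, we obtain $k|S_k|\le2r$.

\emph{Second inequality.} Use the models with $k=1$. Fix an even $\ell$ with $2\le\ell\le L-1$, and a parameter $\vartheta$ of depth $\ell-2$ with $\dim T_{\ell-2}(\vartheta)=\rho_{\ell-2}$. Changing $c_0$ does not affect $T_{\ell-2}(\vartheta)$, so we may assume that $g=g_{\ell-2}(\vartheta)$ has no zero entry.

Apply Lemma~\ref{lem:peel} first with $\lambda\in(0,\infty)^{V_{\ell-1}}$, and then with the all-ones vector on $V_\ell$. After the first step, the features of layer $\ell-1$ are the $a_ug$. With $t=\sum_{v\in V_\ell}a_v$, we get
\[
\rho_\ell\ \ge\ \dim\big(t\,s_\lambda T_{\ell-2}(\vartheta)+Z\big),\qquad
Z=\Span\{g\,a_ua_v\mid\{u,v\}\in\Gamma_\ell\}.
\]
The vector $t$ has positive entries, and $Z$ does not depend on $\lambda$.

Choose a witness for each pair of $\Gamma_\ell$. It is a $u$-cell with $u\in V_{\ell-1}$, and both of its halves are nonempty. By Lemma~\ref{lem:order}(2), $\dim Z=|\Gamma_\ell|$ and no nonzero element of $Z$ vanishes on all these witnesses. By Lemma~\ref{lem:two}(2), for generic positive $\lambda,\lambda'$, every element of $ts_\lambda\cP_{\ell-2}\cap ts_{\lambda'}\cP_{\ell-2}$ vanishes on them. Lemma~\ref{lem:two}(1) gives
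\[
\rho_\ell\ \ge\ \rho_{\ell-2}+\tfrac12|\Gamma_\ell| .
\]
Sum over even $\ell$. If $L-1$ is odd, use also $\rho_{L-1}\ge\rho_{L-2}$. Lemma~\ref{lem:model} then gives $|\Gamma|\le2r$.
\end{proof}

\subsection{End of the Proof of Theorem~\ref{thm:main}}\label{app:count}

The remaining claims are trivial if $M=0$. We keep the setting of Appendix~\ref{app:key}, in which $r\ge1$ by Lemma~\ref{lem:model}.

\begin{lem}\label{lem:count}
For all $D\in\{1,\dots,d\}$ and $0<\mu\le1$,
\[
M\ \le\ \mu^{-md}\exp\big(2mD+6\mu r/D\big).
\]
\end{lem}

\begin{proof}
Give the singleton $\{v\}$ the weight $\mu\min(\kappa(v)/D,1)^2$, and give each pair in $\Gamma$ the weight $\mu/D$. By Proposition~\ref{prop:key}, these weights sum to
\[
\frac{\mu}{D^2}\sum_{k=1}^D(2k-1)|S_k|+\frac\mu D|\Gamma|\ \le\ \frac{4\mu r}{D}+\frac{2\mu r}{D}.
\]
The weight of a collection of such singletons and pairs is the product of the weights of its members. Since $1+x\le e^x$, the total weight of all collections is at most $\exp(6\mu r/D)$.

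Fix $F\in\cK$. We bound from below the total weight of the collections whose union is $F$. For $i=1,\dots,m$, consider the two sets $F\cap V_{2i-1}$ and $F\cap V_{2i}$; the second is empty if $2i=L$. Let $\alpha\ge\beta$ be their sizes. By Lemma~\ref{lem:order}(3), $\alpha\le d$.

Keep the first $\alpha-\beta$ elements of the set of size $\alpha$ as singletons. Since $\cK$ is closed under subsets, their values of $\kappa$ are at least $\alpha,\alpha-1,\dots,\beta+1$, respectively. Match the other $\beta$ elements with the set of size $\beta$, in any of the $\beta!$ possible ways. All the resulting pairs belong to $\Gamma$. The total weight of these choices is at least
\[
\beta!\Big(\frac\mu D\Big)^{\beta}\prod_{l=\beta+1}^{\alpha}\mu\min\Big(\frac lD,1\Big)^2
\ \ge\ \mu^\alpha\prod_{l=1}^{\alpha}\min\Big(\frac lD,1\Big)^2
\ \ge\ \mu^d\Big(\frac{D!}{D^D}\Big)^2\ \ge\ \mu^de^{-2D}.
\]
The choices for different $i$ are independent, and they cover all hidden layers. So the collections with union $F$ weigh at least $\mu^{md}e^{-2mD}$ in total. Summing over the $M$ sets $F\in\cK$ proves the lemma.
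\end{proof}

We deduce $\Phi_{d,m}(M)\le500r$ by distinguishing three cases.
\begin{itemize}
\item \emph{Case $6r\ge md^2$.} Take $D=d$ and $\mu=md^2/(6r)$ in Lemma~\ref{lem:count}. Then $M\le(6e^3r/(md^2))^{md}$, and $6e^3<121$. This is the last claim of Item~3. The choice $(p,k)=(m,d)$ in \eqref{eq:Phi} gives $\Phi_{d,m}(M)\le121r$.
\item \emph{Case $m\le6r<md^2$.} Take $\mu=1$ and $D=\lceil\sqrt{6r/m}\,\rceil\le d$. Then $6r\le mD^2\le24r$, and the lemma gives $M\le e^{3mD}$. The choice $(p,k)=(m,D)$ gives $\Phi_{d,m}(M)\le24e^3r<500r$.
\item \emph{Case $6r<m$.} Every $F\in\cK$ is a subset of $S_1$, so $M\le2^{|S_1|}\le4^r$. The choice $(p,k)=(r,1)$ gives $\Phi_{d,m}(M)\le4r$.
\end{itemize}
This proves Item~2. If $(p,k)$ attains the minimum in \eqref{eq:Phi}, we have obtained
\[
M\le\big(500r/(pk^2)\big)^{pk}\le(500r)^{md}.
\]
Using $\log x\le\frac2e\sqrt x$ and $p\le L/2$, we also get $\log M\le\frac2e\sqrt{500pr}\le12\sqrt{Lr}$. This proves Item~3 and completes the proof of Theorem~\ref{thm:main}.\qed

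\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

1. Let $(p,k)$ attain the minimum in \eqref{eq:Phi}, and let $q=\lceil M^{1/(pk)}\rceil\le2M^{1/(pk)}$. The function
\[
\phi(t)=\max(qt,0)+2\sum_{s=1}^{q-1}(-1)^s\max(qt-s,0)
\]
maps each interval $(s/q,(s+1)/q)$, $0\le s<q$, affinely onto $(0,1)$.

We build a network acting on the first $k$ input coordinates. For $i\le p$, layer $2i-1$ receives a vector $t\in\R^k$ and has the $kq$ neurons $\max(qt_l-s,0)$, where $1\le l\le k$ and $0\le s<q$. For $i<p$, layer $2i$ has $k$ neurons with pre-activations $\phi(t_l)$. This uses $2p-1\le L-1$ hidden layers. Any remaining hidden layer has one neuron, with zero weights and bias $1$.

The cube $(0,1)^k\times\{0\}^{d-k}$ contains $q^{pk}\ge M$ relatively open boxes with distinct patterns, on which no pre-activation vanishes. These patterns are live, because the neurons with $s=0$ and all neurons of the other layers are active. Let $X$ consist of one point in each of $M$ boxes. Our parameter then lies in some $\tU_j^X$ with $M_j^X=M$.

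On $\tU_j^X$, the output is an affine readout of layer $2p-1$, with coefficients polynomial in $\theta$. It does not depend on the weights of the last $d-k$ inputs. The map $\theta\mapsto f_\theta(X)$ therefore factors smoothly through a space of dimension
\[
p\,kq(k+1)+(p-1)\,k(kq+1)+(kq+1)\ \le\ 4pk^2q\ \le\ 8\,\Phi_{d,m}(M).
\]

2. Let the first layer have the $M$ neurons $\max(x_1-s,0)$, $0\le s<M$. Let all later layers have width one, weights $1$ and bias $0$. Place $d+1$ affinely independent examples in each slab $s<x_1<s+1$. There are $M$ patterns, all live. The derivatives with respect to the first layer span all vectors that are affine in $x$ on each slab. This is the whole space $\R^{(d+1)M}$.\qed

\section{Proofs of Section~\ref{sec:regul}}\label{app:regul}

\begin{proof}[Proof of Corollary~\ref{cor:regul}]
Choose $j$ with $\theta\in\Clos(\cU_j^X)$ and $r_j^X\le r$. Form one group for each live column of $\Delta_j^X$. Theorem~\ref{thm:main} bounds the number of groups. For $\theta'\in\cU_j^X$, the map $y_{\theta'}$ is affine on the convex hull of each group. By Appendix~\ref{app:easy}, it is also constant on each of at most $L-1$ fixed sets that cover the other examples. Both properties pass to the limit $\theta'\to\theta$.
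\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fdim}]
There are countably many rational samples. By Theorem~\ref{thm:source}, almost every $\theta$ therefore belongs to $\bigcup_j\cU_j^X$ for all rational $X$ at once. Fix such a $\theta$. If $R\ge1$, choose a rational input for each of the $R$ patterns. This gives a sample with $M_j^X=R$ and $r_j^X\le\fdim(\theta)$, and Theorem~\ref{thm:main} applies. Each of these patterns carries one affine piece. On the inputs that are not live, $y_\theta$ takes at most $L-1$ values.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
On $\tU_j^X$, each row of $y_\theta(X)$ is a sum of products of an affine function of $x$ with one of the vectors defining $\omega_j^X$. This gives $r_j^X\le(d+1)N_L\omega_j^X$.

For the lower bound, use the model of depth $L-1$ with $I=\{1,\dots,n\}$ and $k=1$. Set the biases of layer $1$ and the readout weights to $1$, so that $h_u=a_u$ for $u\in V_1$. The derivatives with respect to $c_0$, to $b_v$ for $v\in V_{L-1}$ and, if $L=3$, to $w_{u\to v}$ are $\one$, $a_v$ and $a_ua_v$. Lemma~\ref{lem:model} gives $\omega_j^X\le r_j^X$.

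Now let $d=N_L=1$. The upper bounds follow as in Appendix~\ref{app:easy}. If $L=2$, let $I$ contain one example of each pattern, live or not. Lemma~\ref{lem:order} does not require liveness. It shows that the members of $\cK$ have at most one element and that the $a_F$ are independent. Hence $|\cA_j^X|=|\cK|\le\omega_j^X$.

If $L=3$ and $M_j^X\ge1$, let $I$ contain one example of each live pattern. The members of $\cK$ have the form $\emptyset$, $\{v\}$, $\{u,v\}$ or $\{u\}$, with $u\in V_1$ and $v\in V_2$. By independence, there are at most $\omega_j^X$ sets of the first three forms. For the last form, multiply the independent vectors $a_u$ by $\sum_{v\in V_2}a_v$, which is positive on $I$. The products are independent and lie in the span of the $a_ua_v$. So there are at most $\omega_j^X$ such sets too, and $M_j^X\le2\omega_j^X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

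\paragraph{The sample and the pattern.}
Write $\xi\in\R^{ps}$ as $(\xi_1,\dots,\xi_p)$ with $\xi_k\in\R^s$, and let $\pi(\xi)=\sum_kB_k\xi_k$. Define subspaces of $\R^{ps}$ as follows: $F_k$ is the $k$-th factor for $k\le p$, $F_{p+1}$ is the diagonal $\{\xi_1=\dots=\xi_p\}$, and $F_{p+2}=\ker\pi$.

Inputs are triples $(\xi,\eta,\zeta)\in\R^{ps}\times\R^2\times\R$. For $k=1,\dots,p+2$, block $k$ of the sample consists of
\[
(0,0,k),\qquad(0,e_1,k),\qquad(0,e_2,k),\qquad(\xi,0,k)\ \text{ for $\xi$ in a rational basis of }F_k,
\]
where $e_1,e_2$ is the standard basis of $\R^2$. In the pattern, both neurons of the first hidden layer are always active. Neuron $v\in\{1,\dots,p+2\}$ of the second hidden layer is active on block $k$ if and only if $v\le k$. We check in the last step that this pattern occurs on an open set $\tU_j^X$.

\paragraph{The rank.}
Let $(W_\xi,W_\eta,W_\zeta)$ be the first weight matrix. Let $w_v\in\R^2$, $b_v$ and $c_v$ be the incoming weights, the bias and the outgoing weight of neuron $v$. Put
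\[
\alpha_k=W_\eta^{T}\sum_{v\le k}c_vw_v\in\R^2 .
\]
Let $\Omega$ be the part of $\tU_j^X$ on which $\det W_\eta$, all the $c_v$, and all the $\det(\alpha_k,\alpha_{p+2})$ with $k\le p+1$ are nonzero. On $\Omega$, define $\tau_k$ for $k\le p$ by requiring that $\alpha_k$ be a nonzero multiple of $\alpha_{p+1}+\tau_k\alpha_{p+2}$. Put $G=W_\eta^{-1}W_\xi$ and $\gamma_k=f_\theta(0,0,k)$. On block $k$,
\[
f_\theta(\xi,\eta,k)=\gamma_k+\langle\alpha_k,\eta+G\xi\rangle .
\]

The map $\theta\mapsto(\gamma,\alpha,G)$ is a submersion on $\Omega$. Indeed, the $b_v$ move $\gamma$ freely with $\alpha$ and $G$ fixed, the $w_v$ move $\alpha$ freely with $G$ fixed, and $W_\xi$ moves $G$ freely. The first three examples of each block determine $\gamma_k$ and $\alpha_k$. The other examples give the linear forms $G\mapsto\alpha_k^TG\xi$ with $\xi\in F_k$. Therefore
\[
\rk\DT f_\theta(X)=3(p+2)+\dim\sum_{k=1}^{p+2}\alpha_k\otimes F_k .
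\]

Write $\tau\xi=(\tau_1\xi_1,\dots,\tau_p\xi_p)$. In the basis $(\alpha_{p+1},\alpha_{p+2})$ of $\R^2$, the last sum is
\[
\{(\xi+\xi',\ \tau\xi+\xi'')\mid \xi\in\R^{ps},\ \xi'\in F_{p+1},\ \xi''\in F_{p+2}\}.
\]
Its projection to the first component is onto $\R^{ps}$. The kernel of this projection is isomorphic to $\tau F_{p+1}+\ker\pi$, which has dimension $\dim\ker\pi+\rk B(\tau)$. The rank formula thus holds with $r_0=3(p+2)+ps+\dim\ker\pi$.

\paragraph{Surjectivity.}
Let $t\in\R^p$. We realize the values $\alpha_k=(k+1)(1,t_k)$ for $1\le k\le p$, $\alpha_{p+1}=(1,0)$ and $\alpha_{p+2}=(0,1)$. With $\alpha_0=0$, every difference $\alpha_v-\alpha_{v-1}$ has a nonzero first coordinate. Write it as $\beta_v(1,\nu_v)$ with $\beta_v\ne0$. Let the first layer compute $(\zeta+\varepsilon\eta_1,\,1+\varepsilon\eta_2)$, and take
\[
w_v=(1,\nu_v),\qquad b_v=\tfrac12-v-\nu_v,\qquad c_v=\beta_v/\varepsilon .
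\]
The pre-activation of neuron $v$ is $\zeta-v+\frac12+\varepsilon(\eta_1+\nu_v\eta_2)$. For small $\varepsilon>0$, the prescribed pattern holds with strict inequalities. This parameter lies in $\Omega$ and satisfies $\tau=t$.

In particular $\tU_j^X$ is nonempty and the polynomials defining $\Omega$ are nonzero. So $\Omega$ is dense in $\tU_j^X$ and meets the open set $\cU_j^X$. This gives $r_j^X=r_0+\max_t\rk B(t)$.\qed

\begin{thebibliography}{99}

\bibitem[Alexandr and Mont\'ufar(2025)]{AM}
Y.~Alexandr and G.~Mont\'ufar.
Constraining the outputs of ReLU neural networks. arXiv:2508.03867, 2025.

\bibitem[Anstee et~al.(2002)]{ARS}
R.~P. Anstee, L.~R\'onyai, and A.~Sali.
Shattering news. \emph{Graphs and Combinatorics}, 18:59--73, 2002.

\bibitem[Bona-Pellissier et~al.(2022)]{BMB22}
J.~Bona-Pellissier, F.~Malgouyres, and F.~Bachoc.
Local identifiability of deep ReLU neural networks: the theory. In \emph{NeurIPS}, 2022.

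\bibitem[Bona-Pellissier et~al.(2024)]{BMB}
J.~Bona-Pellissier, F.~Malgouyres, and F.~Bachoc.
Geometry-induced regularization in deep ReLU neural networks. arXiv:2402.08269, 2024.

\bibitem[Edmonds(1967)]{Edmonds}
J.~Edmonds.
Systems of distinct representatives and linear algebra.
\emph{Journal of Research of the National Bureau of Standards}, 71B:241--245, 1967.

\bibitem[Finkel et~al.(2026)]{FFW}
B.~Finkel, Y.~Fu, and C.~Wu.
Canonical activation patterns and ReLU pattern varieties. arXiv:2611.20346, 2026.

\bibitem[Grigsby and Lindsey(2024)]{GL}
J.~E. Grigsby and K.~Lindsey.
On functional dimension and persistent pseudodimension. arXiv:2410.17191, 2024.

\bibitem[Grigsby et~al.(2023)]{GLR}
J.~E. Grigsby, K.~Lindsey, and D.~Rolnick.
Hidden symmetries of ReLU networks. In \emph{ICML}, 2023.

\bibitem[Grigsby et~al.(2025)]{GLMW}
J.~E. Grigsby, K.~Lindsey, R.~Meyerhoff, and C.~Wu.
Functional dimension of feedforward ReLU neural networks.
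\emph{Advances in Mathematics}, 482:110636, 2025.

\bibitem[Grillo and Mont\'ufar(2026)]{GM}
M.~Grillo and G.~Mont\'ufar.
Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

\bibitem[Kabanets and Impagliazzo(2004)]{KI}
V.~Kabanets and R.~Impagliazzo.
Derandomizing polynomial identity tests means proving circuit lower bounds.
\emph{Computational Complexity}, 13:1--46, 2004.

\bibitem[Karhadkar et~al.(2023)]{KMTM}
K.~Karhadkar, M.~Murray, H.~Tseran, and G.~Mont\'ufar.
Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.

\bibitem[Mont\'ufar et~al.(2014)]{MPCB}
G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio.
On the number of linear regions of deep neural networks. In \emph{NeurIPS}, 2014.

\bibitem[Raghu et~al.(2017)]{Raghu}
M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli, and J.~Sohl-Dickstein.
On the expressive power of deep neural networks. In \emph{ICML}, 2017.

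\bibitem[Serra et~al.(2018)]{Serra}
T.~Serra, C.~Tjandraatmadja, and S.~Ramalingam.
Bounding and counting linear regions of deep neural networks. In \emph{ICML}, 2018.

\bibitem[Telgarsky(2016)]{Telgarsky}
M.~Telgarsky.
Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem[Valiant(1979)]{Valiant}
L.~G. Valiant.
Completeness classes in algebra. In \emph{STOC}, pages 249--261, 1979.

\bibitem[Varchenko and Gelfand(1987)]{VG}
A.~N. Varchenko and I.~M. Gelfand.
Heaviside functions of a configuration of hyperplanes.
\emph{Functional Analysis and Its Applications}, 21:255--270, 1987.

\end{thebibliography}

\end{document}
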